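# A Short Convergence Proof of Approximate Policy Iteration for Undiscounted Optimal Control with an Action Gap

Claude

*Autonomous unpublished manuscript*

**Abstract** A short, self-contained proof is given for the theorem of Zhu, Zhao, He and Ji on approximate policy iteration (API) for deterministic undiscounted problems with finitely many actions. The hypotheses are theirs. The initial policy is admissible and costs at most $C$, and the relative approximation error is sufficiently small. For every admissible policy, the stage cost is at least a fixed fraction of the value, and the greedy action leads all others by a fixed gap $\rho$. We compare an improved policy with an arbitrary policy at the first state where they disagree. This shows that each iteration lowers the worst excess cost by $\rho$ or removes it, so no convergence theorem for exact policy iteration is needed. The argument also shows that API reaches the unique optimal policy within $\lceil C/\rho\rceil$ iterations, under a slightly weaker condition on the approximation error.

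**Keywords** Approximate policy iteration · Undiscounted optimal control · Action gap · Finite termination

## Introduction

Policy iteration (PI) [6] solves an optimal control problem by alternately evaluating a policy and replacing it with a greedy one. On a continuous state space the evaluation has to be approximated, which gives approximate policy iteration (API). The classical error analysis for discounted costs [2] rests on a contraction that is lost when the discount is removed.

Exact undiscounted PI has been analyzed several times. Liu and Wei [10] proved its convergence for discrete-time nonlinear systems. Bertsekas [1] and Heydari [5] gave concise proofs that take a monotone limit of value functions, show that it solves Bellman's equation, and establish uniqueness of the solution. The last step needs a hypothesis near the target. In [1], nearly optimal policies must reach it in finite time. In [5], value functions must be bounded by a continuous function that vanishes there. Granzotto et al. [4] bounded the error of the $i$-th iterate by the initial error $i$ steps along an optimal trajectory, and used stability to make this bound vanish.

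For undiscounted API, Zhu, Zhao, He and Ji [12, Theorem 3] proved convergence to the optimal policy under Assumptions 1–3 below, given a bounded initial value function and a small relative error. They enclose the approximate values between two geometric sums by two separate inductions. They then use an action gap to show that API and PI choose the same actions. Admissibility of the iterates and convergence itself are imported from [10].

Here the same theorem is proved from the definitions. One estimate of the absolute error replaces the two inductions. The main simplification is that the action gap, used in [12] only to absorb errors, also forces convergence: by Theorem 2(b), the excess cost over any policy falls by the gap at each iteration until none remains. The proof needs no limit of policy values, no uniqueness theorem for Bellman's equation and no Lyapunov function. It does not assume that an optimal policy exists.

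Several ingredients are known. Theorem 1 and Corollary 1 are shortened forms of the first two steps of [12], and bounds by multiples of a value function go back to [8, 9]. The protection that a gap gives to greedy actions is a familiar principle [3]. The summation in Theorem 2(a) is the classical policy improvement argument (see [1]), with the gap retained. Gap-dependent iteration bounds are known for discounted [11] and finite-horizon [7] tabular problems. We know of no earlier statement of Theorem 2(b); its closest relative is the trajectory bound of [4, Theorem 2].

The next two sections fix the setting. The section "Convergence of Approximate Policy Iteration" contains the whole proof. An example and a discussion follow.

## Policy Iteration

Let $\Omega\subset\mathbb R^n$ be a compact state space and $U$ a finite action set, each containing $0$. The system is

$$x_{k+1}=f(x_k,u_k),\tag{1}$$

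where $f:\Omega\times U\to\Omega$ and $f(0,0)=0$. The stage cost $r$ is positive definite, although we use only $r\ge0$ and $r(0,0)=0$.

A policy is a map $h:\Omega\to U$. Its value $V^h(x)\in[0,\infty]$ is the sum of the stage costs along the trajectory of $h$ from $x$. With $Q^h(x,u)=r(x,u)+V^h(f(x,u))$, we have

$$V^h(x)=Q^h(x,h(x)).\tag{2}$$

A policy $h^*$ is optimal if $V^{h^*}\le V^g$ on $\Omega$ for every policy $g$.

**Definition 1** (*Admissible*) A policy $h$ is admissible if $h(0)=0$, $h$ stabilizes (1), and $V^h$ is finite on $\Omega$.

The word "stabilizes" is not defined in [12]. As in [5], we take it to mean that every trajectory tends to the origin. Remark 1 shows that the convergence result also holds if Lyapunov stability is included in the definition.

Exact PI replaces $h$ with its greedy policy

$$h'(x)=\arg\min_{u\in U}Q^h(x,u).\tag{3}$$

## Approximate Policy Iteration

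Let $P$ be an operator that maps a function on $\Omega$ to its approximation. API evaluates a policy $h$ by the recursion

$$\hat V_0^h=0,\qquad \hat V_{j+1}^h=PF_j,\qquad F_j(x)=r(x,h(x))+\hat V_j^h(f(x,h(x))).\tag{4}$$

In [12], the result $\hat V^h$ of the evaluation is $\lim_j\hat V_j^h$, whose existence is taken for granted. We allow $\hat V^h$ to be either this limit or any iterate $\hat V_j^h$ with $j\ge J$, where $J$ is specified before Corollary 1. The next policy is

$$\hat h'(x)=\arg\min_{u\in U}\big[r(x,u)+\hat V^h(f(x,u))\big].\tag{5}$$

Repeating (4) and (5) from $\hat h^{(0)}$ produces the sequence $\hat h^{(1)},\hat h^{(2)},\dots$

## Convergence of Approximate Policy Iteration

The three assumptions in this section are those of [12]. The first two control the evaluation step.

**Assumption 1** There are $\delta,\gamma>0$ such that, for every admissible $h$ and every $x\in\Omega$,
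$$r(x,h(x))\ge\delta V^h(x),\qquad r(x,h(x))\ge\gamma V^h(f(x,h(x))).$$

**Assumption 2** There is $\sigma\in(0,1)$ such that $(1-\sigma)F\le PF\le(1+\sigma)F$ for each nonnegative function $F$ to which $P$ is applied.

In particular, all functions in (4) are nonnegative. For $\sigma<\gamma$, put
$$q=\frac{1+\sigma}{1+\gamma}<1,\qquad \kappa=\frac{\sigma}{1-q}=\frac{\sigma(1+\gamma)}{\gamma-\sigma}.$$

**Theorem 1** Let Assumptions 1 and 2 hold with $\sigma<\gamma$, and let $h$ be admissible. Then, for all $j\ge0$,

$$|\hat V_j^h-V^h|\le(\kappa+q^j)V^h\quad\text{on }\Omega.\tag{6}$$

*Proof* The case $j=0$ is clear. Assume (6) for $j$, and write $V=V^h$ and $y=f(x,h(x))$. By (2) and Assumption 1, $V(x)\ge(1+\gamma)V(y)$. Hence
$$|F_j(x)-V(x)|=|\hat V_j^h(y)-V(y)|\le\frac{\kappa+q^j}{1+\gamma}V(x).$$
Assumption 2 and the identity $\sigma+q\kappa=\kappa$ now give
$$|\hat V_{j+1}^h-V|\le\sigma F_j+|F_j-V|\le\sigma V+(1+\sigma)|F_j-V|\le(\kappa+q^{j+1})V.\qquad\square$$

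The third assumption is the action gap.

**Assumption 3** There is $\rho>0$ such that, for every admissible $h$, every $x\in\Omega$ and every $u\ne h'(x)$,
$$Q^h(x,h'(x))\le Q^h(x,u)-\rho.$$

Given $C>0$, our accuracy condition is

$$\sigma<\frac{\gamma\rho}{\rho+2C(1+\gamma)}.\tag{7}$$

It says precisely that $\sigma<\gamma$ and $2\kappa C<\rho$. Under (7), we can therefore fix an integer $J\ge0$ with $2(\kappa+q^J)C<\rho$.

**Corollary 1** Let Assumptions 1–3 and (7) hold. If $h$ is admissible and $V^h\le C$, then $\hat h'=h'$.

*Proof* By (6), $|\hat V^h-V^h|\le(\kappa+q^J)C<\rho/2$. Each bracket in (5) thus differs from $Q^h(x,u)$ by less than $\rho/2$. The action $h'(x)$ leads by $\rho$ in (3), so it is also the unique minimizer in (5). □

The next theorem takes the place of the convergence theory of exact PI.

**Theorem 2** Let Assumption 3 hold and let $h$ be admissible.

(a) The policy $h'$ is admissible, and $V^{h'}\le V^h$.

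(b) If $g$ is any policy and $D$ is a constant with $V^h\le V^g+D$ on $\Omega$, then $V^{h'}\le V^g+\max\{D-\rho,0\}$ on $\Omega$.

*Proof* (a) By (2) and Assumption 3,
$$r(x,h'(x))+\rho\,\mathbf 1[h'(x)\ne h(x)]\le V^h(x)-V^h(f(x,h'(x))).$$
Sum this along the trajectory of $h'$ from $x$. The right side telescopes and $V^h\ge0$, so

$$V^{h'}(x)+\rho\,N(x)\le V^h(x),\tag{8}$$

where $N(x)$ counts the time steps at which $h'$ and $h$ disagree on this trajectory. Thus $V^{h'}\le V^h<\infty$ and $N(x)$ is finite. The trajectory eventually follows $h$ and hence tends to the origin. Finally, $V^h(0)=0$ forces $N(0)=0$, so $h'(0)=0$.

(b) Let $y$ be a state with $h'(y)\ne g(y)$. Using (a), Assumption 3 and the hypothesis on $D$, in that order, we obtain

$$V^{h'}(y)\le Q^h(y,h'(y))\le Q^h(y,g(y))-\rho\le V^g(y)+D-\rho.\tag{9}$$

Now run $h'$ and $g$ from the same state $x$. If they never disagree, then $V^{h'}(x)=V^g(x)$. Otherwise they pay the same cost until they reach the first state $y$ at which they disagree. Adding this cost to both ends of (9) gives $V^{h'}(x)\le V^g(x)+D-\rho$. □

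The main theorem follows by iteration. Condition (10) below is the one imposed in [12, Theorem 3].

**Theorem 3** Let Assumptions 1–3 hold, and let $\hat h^{(0)}$ be admissible with $V^{\hat h^{(0)}}\le C$ on $\Omega$. Suppose that

$$\sigma<\min\left\{\gamma,\ \frac12\left[(1+\gamma)\Big(1+\frac{2C}{\rho}\Big)-\sqrt{(1+\gamma)^2\Big(1+\frac{2C}{\rho}\Big)^2-4\gamma}\,\right]\right\},\tag{10}$$

or, more generally, that (7) holds. Then there is a unique optimal policy $h^*$, and $\hat h^{(i)}=h^*$ on $\Omega$ for all $i\ge\lceil C/\rho\rceil$. In particular, API converges to $h^*$.

*Proof* The second entry in (10) is the smaller root of the monic quadratic $(1-s)(\gamma-s)-2Cs(1+\gamma)/\rho$. Under (10), this quadratic is positive at $s=\sigma$ and $\sigma<\gamma$. Hence $2\kappa C<(1-\sigma)\rho<\rho$, and (7) holds.

By Corollary 1, Theorem 2(a) and induction, each $\hat h^{(i)}$ is admissible, has value at most $C$, and is followed by its exact greedy policy. Let $g$ be any policy. Since $V^{\hat h^{(0)}}\le V^g+C$, repeated use of Theorem 2(b) gives

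$$V^{\hat h^{(i)}}\le V^g+\max\{C-i\rho,\,0\}.\tag{11}$$

Thus $\hat h^{(i)}$ is optimal for every $i\ge\lceil C/\rho\rceil$.

For uniqueness, let $h$ be one of these optimal iterates and let $g$ be any optimal policy. If $g(y)\ne h'(y)$ at some $y$, then (9) with $D=0$ contradicts the optimality of $g$. So every optimal policy equals $h'$. □

**Remark 1** (*Lyapunov stability*) Suppose that admissibility also requires Lyapunov stability of the origin. Then $h_0=\hat h^{(0)}$ has this property, but Assumptions 1 and 3 are granted for fewer policies. The conclusion of Theorem 3 still holds, for the following reason.

Call $h$ a *variant* of $h_0$ if $h(0)=0$ and every trajectory of $h$ eventually follows $h_0$. By (8), the greedy policy of a variant that satisfies Assumption 3 is again a variant. It is therefore enough to verify Assumptions 1 and 3 for variants.

Fix a variant $h$ and a state $x$. Let $S$ be the union of the trajectories of $h$ from $x$ and from the finitely many states $f(x,u)$, $u\in U$. Define $\tilde h=h$ on $S$ and $\tilde h=h_0$ elsewhere. Then $\tilde h$ differs from $h_0$ at only finitely many states, all nonzero. Trajectories of $h_0$ that start close enough to the origin avoid these states, so $\tilde h$ is Lyapunov stable. Every trajectory of $\tilde h$ either follows $h_0$ forever or enters $S$ and then follows $h$, so it tends to the origin at finite cost. Hence $\tilde h$ is admissible in the stricter sense. Since $\tilde h=h$ and $V^{\tilde h}=V^h$ on $S$, Assumptions 1 and 3 for $\tilde h$ at $x$ are exactly the required inequalities for $h$ at $x$.

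## An Example

This example shows that the assumptions can be met and that the iteration bound is nearly attained. Let $M$ be a positive integer, $\Omega=[0,M]$ and $U=\{0,1\}$. Action $0$ moves $x$ to $\max\{x-1,0\}$ and costs $1$, except that it is free at the origin. Action $1$ moves $x$ to the origin and costs $M+1$.

The admissible policies are those with $h(0)=0$. Their values are at most $2M$, so Assumption 1 holds with $\delta=\gamma=1/(2M)$. We always have $Q^h(x,1)=M+1$. On the other hand, $Q^h(x,0)$ equals $\lceil x\rceil\le M$ if action $1$ is not used later, and is at least $M+2$ if it is. Hence Assumption 3 holds with $\rho=1$.

Start from the policy that uses action $1$ at every $x>0$, so that $C=M+1$. Take any $P$ satisfying Assumption 2 and (7). By Corollary 1 and induction, for $i\le M$ the policy $\hat h^{(i)}$ uses action $0$ exactly on $[0,i]$. The optimal policy uses action $0$ everywhere and is first reached at $i=M$. The bound in Theorem 3 is $M+1$.

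## Discussion and Conclusion

The convergence theorem of [12] follows from one error recursion and one comparison of trajectories. Assumptions 1 and 2 serve only to keep the evaluation error below half the action gap. Admissibility of the iterates, existence and uniqueness of the optimal policy, and termination within $\lceil C/\rho\rceil$ iterations then come from the gap and the bound $C$. Neither the compactness of $\Omega$ nor any continuity of $f$, $r$ or the value functions is used.

The hypotheses remain restrictive. Assumption 3 excludes ties and near ties at every state, and Assumption 2 demands relative accuracy even where the value is close to zero. Our argument depends on the gap, and it makes no claim for problems without one, such as typical problems with continuous actions.
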